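# Uniqueness and Nonexistence of Improving Priors on Convex Sets Under Quadratic Loss and S-Hellinger Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normal mean is restricted to a closed convex set $C\subset\mathbb R^d$ with non-empty interior, and the variances are known. Call a prior, chosen independently of the variances, *eventually improving* if, for all small enough variances, its Bayes rule has risk at most that of the best equivariant rule throughout $C$. By Hartigan's theorem, the uniform prior has this property under quadratic loss. We prove a converse: on a polyhedron, it is the only such prior if and only if the recession cone has dimension at most two. We then consider predictive densities under S-Hellinger distances. For $0<\alpha\le1$ (sub-probability densities being allowed when $\alpha<1$) and every $C\ne\mathbb R^d$, no prior is eventually improving. For $\alpha=0$, the uniform prior improves on every product of intervals, but no prior is eventually improving when $C$ has an acute edge.

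**Key words:** S-Hellinger distances, restricted parameter space, Hartigan's theorem, uniform prior, predictive density estimation.

**AMS 2010 Mathematics Subject Classification:** 62C10, 62C20, 62F30.

**Résumé.** Pour une moyenne normale restreinte à un polyèdre, la loi a priori uniforme est la seule dont le risque quadratique ne dépasse jamais celui de la meilleure règle équivariante, pour toute variance assez petite, si et seulement si le cône de récession est de dimension au plus deux. Sous les distances S-Hellinger avec $0<\alpha\le1$ (sous-densités admises si $\alpha<1$), aucune loi a priori n'a cette propriété sur un convexe fermé propre d'intérieur non vide. Pour $\alpha=0$, la loi uniforme convient sur les pavés, et aucune loi ne convient en présence d'une arête aiguë.

## 1. Introduction

Consider independent vectors
$$X|\theta\sim\mathcal N_d(\theta,\sigma_x^2I_d),\qquad Y|\theta\sim\mathcal N_d(\theta,\sigma_y^2I_d),\qquad\theta\in C,$$
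where $C$ is closed and convex with non-empty interior. The density $q_\theta$ of $Y$ is estimated from $X$ under the S-Hellinger distances of Ghosh et al (2017),
$$D_{S_\alpha}(q_\theta,\hat q)=\frac2{1+\alpha}\big\|\hat q^{\,\beta}-q_\theta^\beta\big\|_2^2,\qquad\beta=\frac{1+\alpha}2,\quad0\le\alpha\le1.\tag1$$

A natural way to use the restriction is to put the uniform prior on $C$. Hartigan (2004), extending the half-line result of Katz (1961), proved that its posterior mean is never worse than $X$ under quadratic loss. Fourdrinier et al (2011) obtained the analogue for Kullback–Leibler prediction. In both results one prior serves for all variances, and hence for all sample sizes.

For the loss (1), Kubokawa et al (2015), when $\alpha=1$, and Ommane and Ouassou (2019) gave Hartigan type results of another kind. They insert a posterior mean, computed at a modified variance, into a normal density. These procedures are not Bayes for (1). Maruyama and Ohnishi (2016) found Bayes improvements under Hellinger loss, but without a restriction on $\theta$. Two questions therefore remain. Which priors share Hartigan's property? Does any prior have it under (1)?

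We obtain the following answers. They concern priors that do not depend on the variances and that improve for all small variances. No smoothness, symmetry or absolute continuity of the prior is assumed.

1. Under quadratic loss on a polyhedron, the uniform prior is the only such prior exactly when the recession cone has dimension at most two (Theorem 1). In particular, Hartigan's property characterizes the uniform prior on every bounded polyhedron, in every dimension.
2. For $0<\alpha\le1$, with the Bayes rule of Proposition 1, there is no such prior on any $C\ne\mathbb R^d$ (Theorem 2). This includes integrated squared error loss on a half-line.
3. For $\alpha=0$, the uniform prior works on all products of intervals, while one acute edge excludes every prior (Theorem 3). The negative result covers simplices of dimension at least two, and three or more ordered means.

Several ideas are borrowed. The function $\Psi_v$ below and its derivative come from George et al (2006). The role of superharmonicity and recurrence goes back to Stein (1981) and Brown (1971); see Hartigan (2010) for smooth priors in the small-variance limit. Our one-dimensional calculations follow the integral method of Kubokawa (1994) and Marchand and Strawderman (2005). The main new step is to derive a boundary condition for an arbitrary prior from the risk inequality.

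Section 2 describes the Bayes rules and a rescaling operation on priors. Section 3 proves the three theorems, Section 4 lists what remains open, and the Appendix contains three technical proofs.

## 2. Bayes and best equivariant estimation in the normal case

Write $v=\sigma_x^2$. Let $\phi_v$ be the $\mathcal N_d(0,vI_d)$ density, $\phi=\phi_1$, and $Z\sim\phi$. Let $\Phi$ be the univariate standard normal distribution function and $\bar\Phi=1-\Phi$. The letters $c,K$ denote positive constants that may change.

A *prior* is a non-zero Borel measure $\pi$ on $C$ such that $m_v=\phi_v*\pi$ is everywhere finite for every $v$. Uniqueness of a prior always means uniqueness up to a constant factor. The posterior mean is $\delta_v(x)=x+v\nabla\log m_v(x)$.

Put $f_\theta=q_\theta^\beta/\|q_0^\beta\|_2$ and $g=\hat q^{\,\beta}/\|q_0^\beta\|_2$. Then (1) equals $A\|g-f_\theta\|^2$ for a constant $A$, and
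$$\langle f_\theta,f_t\rangle=e^{-s|\theta-t|^2},\qquad s=\frac{1+\alpha}{8\sigma_y^2}.\tag2$$

**Proposition 1.** *Let the actions be probability densities if $\alpha\in\{0,1\}$, and sub-probability densities otherwise. Put $F(x)=E[f_\theta|X=x]$. The Bayes rule is $g=F$ if $\alpha>0$ and $g=F/\|F\|$ if $\alpha=0$. Its risk is $A(1-S_\pi)$ and $2A(1-S_\pi)$ respectively, where*
$$S_\pi(\theta)=\begin{cases}E_\theta\big[2\langle f_\theta,F(X)\rangle-\|F(X)\|^2\big],&\alpha>0,\\[2pt]E_\theta\big[\langle f_\theta,F(X)\rangle/\|F(X)\|\big],&\alpha=0.\end{cases}\tag3$$

*Proof.* The posterior loss is $A\|g-F\|^2$ plus a term free of $g$. For $\alpha=0$ the constraint is $\|g\|=1$. For $\alpha>0$, the choice $g=F$ gives $\hat q=(E[q_\theta^\beta|x])^{1/\beta}$. By Jensen's inequality its mass is at most one, with equality if $\alpha=1$. □

**Remark 1.** For $0<\alpha<1$, spreading the missing mass over a ball of volume $V$ changes $\hat q^{\,\beta}$ by at most $V^{-\alpha/2}$ in $L_2$. So $F$ is also the limit of every minimizing sequence of probability densities. Formula (4) of Ommane and Ouassou (2019) renormalizes instead, which increases the posterior loss in this range. For $\alpha\in\{0,1\}$ their rule and ours coincide.

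**Example 1 (Non-informative prior).** Lebesgue measure on $\mathbb R^d$ gives the minimum risk equivariant (MRE) rule. For it, (3) is the constant
$$S_0=(1+4sv)^{-d/2}\quad(\alpha>0),\qquad S_0=(1+4sv)^{-d/4}\quad(\alpha=0).$$
Its loss increases with $|X-\theta|$. If $C\ne\mathbb R^d$, it is therefore dominated by replacing $X$ with its projection on $C$. Improvements always exist; the question is whether a prior produces them.

**Definition 1.** A prior is *improving* for quadratic loss if $E_\theta|\delta_v(X)-\theta|^2\le dv$ for all $\theta\in C$ and all $v$. It is *improving* for $D_{S_\alpha}$ if $S_\pi\ge S_0$ on $C$ for all $\sigma_x^2,\sigma_y^2$. It is *eventually improving* if, for some $v_0>0$, the inequality holds whenever the variances involved are at most $v_0$.

The next lemma expresses the quadratic property through
$$\ell_v=\log m_v,\qquad\Psi_v=\phi_v*\ell_v.$$

**Lemma 1.** *The quadratic risk is at most $dv$ on $C$ for all $v\le v_0$ if and only if $v\mapsto\Psi_v(\theta)$ is nonincreasing on $(0,v_0]$ for each $\theta\in C$. In that case, for $v\le v_0$, the function $e^{\Psi_v/2}$ is superharmonic in the interior of $C$, and*
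$$|\Psi_v-\ell_v|\le d/2\quad\text{on }C.\tag4$$

*Proof.* Locally uniformly in $v$, we have $|\ell_v(x)|\le K(1+|x|^2)$ and $E[e^{c|\theta|^2}|x]\le Ke^{K|x|^2}$ for small $c$. By Jensen's inequality the posterior moments, and hence the derivatives of $\ell_v$, grow polynomially. The heat equation and Stein's identity thus give
$$2\,\partial_v\Psi_v(\theta)=\phi_v*(2\Delta\ell_v+|\nabla\ell_v|^2)(\theta)=\frac{E_\theta|\delta_v-\theta|^2-dv}{v^2}.\tag5$$
This proves the equivalence. By Jensen's inequality it also gives $2\Delta\Psi_v+|\nabla\Psi_v|^2\le0$, which is the superharmonicity.

The function $\chi(z)=\ell_v(\theta+\sqrt vz)+|z|^2/2$ is convex, with gradient $(\delta_v-\theta)/\sqrt v$. Hence
$$\chi(0)\le E\chi(Z)\le\chi(0)+E[Z\cdot\nabla\chi(Z)]\le\chi(0)+d.$$
Since $E\chi(Z)=\Psi_v(\theta)+d/2$, (4) follows. □

Given $a_k\in C$, $\rho_k\to0$ and $c_k>0$, set
$$\pi_k(B)=c_k\rho_k^{-d}\pi(a_k+\rho_kB),\qquad C_k=(C-a_k)/\rho_k.$$
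The marginal of $\pi_k$ is $m_v^k(x)=c_km_{\rho_k^2v}(a_k+\rho_kx)$. We call $(\pi_k)$ a *blow-up onto* a closed convex set $T$ if $C_k\subset T$ and each interior point of $T$ is interior to $C_k$ for large $k$.

**Lemma 2.** *Let $(\pi_k)$ be a blow-up onto $T$. Suppose that, at some point $\theta^0$, we have $\sup_km_v^k(\theta^0)<\infty$ for every $v$ and $\liminf_km_1^k(\theta^0)>0$. Then a subsequence converges vaguely to a prior $\pi_\infty$ on $T$, and along it $\Psi_v^k\to\Psi_v^\infty$ pointwise. If $\pi$ is eventually improving for one of our losses, then $\pi_\infty$ is improving on $T$ for that loss.*

*Proof.* See the Appendix. □

## 3. Improving priors on a restricted parameter space

### 3.1. Quadratic loss: a converse to Hartigan's theorem

We use three standard facts about superharmonic functions on a connected open set (see Armitage and Gardiner (2001)).

- An increasing limit of superharmonic functions is superharmonic unless it is identically infinite.
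- A superharmonic function that attains its minimum is constant.
- A lower semicontinuous function, not identically infinite, is superharmonic exactly when no $C^2$ function with positive Laplacian touches it from below.

Until Theorem 1, $\pi$ is eventually improving for quadratic loss.

**Lemma 3.** *The function $u=\lim_{v\downarrow0}e^{\Psi_v/2}$ is superharmonic in the interior of $C$, and $u\ge e^{\Psi_{v_0}/2}>0$. The absolutely continuous part of $\pi$ has density $u^2$. If $u$ is constant, then $\pi$ is uniform.*

*Proof.* Let $p$ be that density. By Lebesgue differentiation, at almost every interior $\theta$ we have $m_v(\theta)\to p(\theta)<\infty$, and the blow-ups with $a_k=\theta$, $c_k=1$ tend to $p(\theta)$ times Lebesgue measure. By (4) and monotonicity, $p(\theta)>0$. Lemma 2 then gives $\Psi_v(\theta)\to\log p(\theta)$. So $u^2=p$ almost everywhere, and $u$ is superharmonic by Lemma 1.

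If $u$ is constant, (4) bounds $m_v$ on $C$ uniformly in $v\le v_0$. Then $\pi(B(\theta,\rho))\le K\rho^d$ for all $\theta\in C$ and small $\rho$, so $\pi$ has no singular part. □

**Lemma 4.** *For a blow-up onto $T$, put $u_k=c_k^{1/2}u(a_k+\rho_k\,\cdot)$. Suppose that $\liminf u_k\ge1$ almost everywhere in $T$, and that $u_k(\theta^0)\to1$ at an interior point $\theta^0$. Then Lemma 2 applies, and $\pi_\infty$ is Lebesgue measure on $T$.*

*Proof.* By (4), $m_v^k(\theta^0)\le e^{d/2}u_k(\theta^0)^2$ for large $k$. Fatou's lemma gives the lower bound needed in Lemma 2, and shows that $\pi_\infty$ is at least Lebesgue measure on $T$. Hence $u_\infty\ge1$ almost everywhere, and everywhere by superharmonicity. Also $\Psi_v^\infty(\theta^0)=\lim\Psi_v^k(\theta^0)\le0$ for all $v$, so $u_\infty(\theta^0)\le1$. Thus $u_\infty\equiv1$, and Lemma 3 concludes. □

In the next proposition, the test function need not vanish on the boundary of $C$.

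**Proposition 2.** *If $C$ is a polyhedron, then $w=\log u$ satisfies*
$$\int_C\zeta^2|\nabla w|^2\le4\int_C|\nabla\zeta|^2\tag6$$
*for every compactly supported Lipschitz function $\zeta$ on $\mathbb R^d$.*

*Proof.* Near a point in the relative interior of a facet, choose coordinates in which the point is $0$ and $C$ agrees with $H=\{\theta_1\ge0\}$.

*Step 1: a boundary condition.* Let $u_*=\liminf_{\theta\to0}u(\theta)$ be finite. We show that no vector $b$ with $b_1>0$ can satisfy
$$u(\theta)\ge u_*+b\cdot\theta-K|\theta|^2\quad\text{near }0.\tag7$$
Assume (7), and normalize $\pi$ so that $u_*=1$.

Choose interior points $\theta^k\to0$ with $u(\theta^k)\to1$. Let $a_k$ be the projection of $\theta^k$ on the facet, $\rho_k=|\theta^k-a_k|$ and $c_k=1$. Lemma 4 applies with $T=H$ and $\theta^0=e_1$. Along a subsequence,
$$\Psi_{\rho_k^2}(a_k)=\Psi_1^k(0)\longrightarrow E\log\Phi(Z_1)=-1.$$
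Monotonicity in $v$ and continuity in $\theta$ give
$$\Psi_v(0)\le-1\qquad(v\le v_0).\tag8$$

On the other hand, (7) gives $u^2\ge e^{2b\cdot\theta-K|\theta|^2}$ in a half-ball of some radius $\rho$. With $v=\sigma^2$,
$$m_v(\sigma z)\ge\int_{t\in H,\ |t|<\rho/\sigma}\phi(t-z)\,e^{2\sigma b\cdot t-K\sigma^2|t|^2}\,dt.$$
Dropping the condition $|t|<\rho/\sigma$ changes the expected logarithm of the right side, at $z=Z$, by $o(\sigma)$. Indeed, for $|z|\le\sigma^{-1/2}$ the added integral is $O(e^{-c/\sigma^2})$, while the original one is at least $e^{-K/\sigma}$. For other $z$, both logarithms are $O(1+|z|^2)$.

Let $U$, given $Z$, have law $\mathcal N_d(Z,I_d)$ conditioned on $H$. Jensen's inequality yields
$$\Psi_v(0)\ge-1+2\sigma\,b\cdot EU+o(\sigma)=-1+2\sigma b_1E\frac{\Phi'(Z_1)}{\Phi(Z_1)}+o(\sigma).$$
This contradicts (8).

*Step 2: reflection.* Extend $u$ evenly across the facet, giving it its lower limit on the facet. The extension $\tilde u$ is lower semicontinuous. We claim that it is superharmonic.

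Otherwise a $C^2$ function $\varphi$ with $\Delta\varphi>0$ touches $\tilde u$ from below, necessarily at a facet point, say $0$. Replace $\varphi$ by its even part in $\theta_1$, minus a small multiple of $|\theta|^2$. The contact is then strict, and still $\Delta\varphi>0$ on a small closed ball. For small $\varepsilon>0$, the function $\tilde u-\varphi-\varepsilon|\theta_1|$ attains its minimum inside that ball. The minimum point lies on the facet, since $u$ is superharmonic. At that point (7) holds with $b_1=\varepsilon$, contradicting Step 1.

*Step 3: integration.* The logarithm $w$ of a positive superharmonic function lies in $H^1_{\rm loc}$ and satisfies $-\Delta w\ge|\nabla w|^2$ weakly. This is immediate for smooth functions, and follows in general by mollification and weak lower semicontinuity.

Let $\mathcal E$ be the union of the faces of $C$ of dimension at most $d-2$. Step 2 and a partition of unity give
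$$\int_C\eta|\nabla w|^2\le\int_C\nabla w\cdot\nabla\eta$$
for Lipschitz $\eta\ge0$ with compact support disjoint from $\mathcal E$. Taking $\eta=\zeta^2$ and applying the Cauchy–Schwarz inequality proves (6) for such $\zeta$.

Finally, $\mathcal E$ lies in finitely many affine subspaces of codimension two. For each, use the cutoff that vanishes within distance $\varepsilon^2$, equals one beyond distance $\varepsilon$, and is linear in the logarithm of the distance in between. Its Dirichlet integral on a bounded set is $O(1/|\log\varepsilon|)$. Multiply a general $\zeta$ by these cutoffs and let $\varepsilon\to0$. □

The *recession cone* of $C$ is $\{e:C+te\subset C\text{ for all }t\ge0\}$.

**Theorem 1 (Converse to Hartigan's theorem).** *Let $C$ be a polyhedron with non-empty interior. The uniform prior is the only eventually improving prior for quadratic loss if and only if the recession cone of $C$ has dimension at most two.*

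*Proof.* The uniform prior is improving by Hartigan (2004); this also follows from (12) below.

A polyhedron is the sum of a bounded polyhedron and its recession cone. If that cone has dimension at most two, then $C\cap B(0,R)$ has volume $O(R^2)$. In (6), let $\zeta$ equal one on $B(0,R)$, vanish outside $B(0,R^2)$, and be linear in $\log|\theta|$ in between. The right side is $O(1/\log R)$. Hence $\nabla w=0$, and $\pi$ is uniform by Lemma 3.

If the dimension is at least three, a non-uniform eventually improving prior is constructed in the Appendix. □

**Remark 2.** (a) By George et al (2006), the Kullback–Leibler gain over the MRE rule is $\Psi_{v'}(\theta)-\Psi_v(\theta)$, where $1/v'=1/v+1/\sigma_y^2$. So when the recession cone has dimension at most two, the uniform prior is also the only one that improves Kullback–Leibler prediction for all variances.

(b) Conditions for dominance by non-uniform priors on an interval are studied by Marchand and Payandeh Najafabadi (2011) and invoked in Theorem 4(b) of Ommane and Ouassou (2019). By Theorem 1, a valid condition for quadratic loss must involve the variance. As a direct check, the prior $e^{|\theta|}$ on $[-1,1]$ has risk $v+v^2+o(v^2)$ at $\theta=1/2$.

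### 3.2. S-Hellinger distances: reduction to the uniform prior

A *wedge of angle* $\omega\in(0,\pi]$ is, up to rotation, the product of a planar sector of angle $\omega$ with $\mathbb R^{d-2}$. For $d=1$, a wedge means a half-line. The *tangent cone* of $C$ at $a\in C$ is the closure of $\bigcup_{\rho>0}(C-a)/\rho$.

**Proposition 3.** *Let $0\le\alpha\le1$, and suppose that some prior on $C$ is eventually improving for $D_{S_\alpha}$. If a tangent cone $W$ of $C$ is a wedge, then the uniform prior on $W$ is improving for $D_{S_\alpha}$.*

*Proof. Step 1: passing to $W$.* Let $W$ be the tangent cone at $0\in C$. We first show that
$$m_{2v}(0)\le Km_v(0)\quad\text{for all small }v.\tag9$$
Take a small $\sigma_x$, choose $\sigma_y$ so that $s\sigma_x^2=4$, and rescale to $\sigma_x=1$. The ratio $a(x)=\langle f_0,F(x)\rangle/\|F(x)\|$ lies in $[0,1]$, and $2\langle f_0,F\rangle-\|F\|^2\le a^2\le a$. So $E_0a(X)\ge S_0$ for every $\alpha$. Hence $a(x)\ge S_0/2$ for some $x$ with $|x|\le K$, where $K$ depends only on $d$.

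The vector $h=\int f_t\,\phi_{3/8}(t)\,dt$ has norm at most one, and $\langle h,f_t\rangle=2^{-d}e^{-|t|^2}$. Since $\|F\|\ge\langle h,F\rangle$,
$$\int e^{x\cdot t-3|t|^2/2}\,\pi(dt)\le K\int e^{x\cdot t-9|t|^2/2}\,\pi(dt).$$
Using $2|x\cdot t|\le|x|^2+|t|^2$, we get $\int e^{-2|t|^2}d\pi\le K\int e^{-4|t|^2}d\pi$. Undoing the rescaling gives (9).

Blow up at $0$, normalizing by $m_1^k(0)=1$. By (9) and the monotonicity of $v^{d/2}m_v(0)$, Lemma 2 applies. It produces a prior on $W$, again denoted $\pi$, that is improving for $D_{S_\alpha}$.

*Step 2: passing to quadratic loss.* Fix $v$ and let $s\to0$. By (2), for either Bayes rule and each $x$,
$$\|g(x)-f_\theta\|^2=2s|\delta_v(x)-\theta|^2+o(s).$$
The MRE risk divided by $A$ is $2sdv+o(s)$. By Fatou's lemma, $\pi$ is improving for quadratic loss. If $d\le2$, Theorem 1 finishes the proof.

*Step 3: a second blow-up.* Let $d\ge3$. By (6), $|\nabla w|^2$ is integrable on bounded subsets of $W$. Fix $L$, and consider the $L\rho$-neighbourhood of a unit cube in the edge $\{0\}\times\mathbb R^{d-2}$. The integral of $|\nabla w|^2$ over its intersection with $W$ tends to zero with $\rho$. The neighbourhood contains at least $c(L\rho)^{2-d}$ disjoint balls of radius $L\rho$ centred on the edge. We can therefore choose edge points $a_k$ and radii $\rho_k\to0$ with
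$$\rho_k^{2-d}\int_{W\cap B(a_k,k\rho_k)}|\nabla w|^2\longrightarrow0.$$
Choose $c_k$ so that $\log u_k$ has mean zero on $W\cap B(0,1)$. By the Poincaré inequality on bounded convex sets, $u_k\to1$ almost everywhere along a subsequence. By Lemma 4 the limit prior is uniform on $W$, and by Lemma 2 it is improving for $D_{S_\alpha}$. □

### 3.3. The case $0<\alpha\le1$

**Lemma 5.** *Let $d=1$, let $\pi$ be uniform on $[0,\infty)$, and fix the variances. Then $S_\pi(0)=S_0$ for every $\alpha\in[0,1]$. If $\alpha>0$, then $S_\pi(\theta)<S_0$ for all large $\theta$.*

*Proof.* Take $v=1$. Let $G_a=E[f_Z|Z\ge a]$, so that
$$\partial_aG_a=\lambda(a)(G_a-f_a),\qquad\lambda=\phi/\bar\Phi.$$
The distance between two independent draws from this truncated law has density proportional to $e^{-t^2/4}\bar\Phi(\sqrt2(a+t/2))$ on $t>0$. The last factor decreases in $t$, so (2) gives
$$\|G_a\|>\|G_{-\infty}\|>0.\tag{10}$$

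Let $h(z,a)$ be the integrand of (3) with $(f_\theta,F)$ replaced by $(f_z,G_a)$. By translation, $S_\pi(\theta)=Eh(Z,Z-\theta)$ and $S_0=Eh(Z,-\infty)$. Since $|\partial_ah|\le K\lambda(a)$, Fubini's theorem gives
$$S_\pi(\theta)-S_0=\int_{\mathbb R}\int_{a+\theta}^\infty\partial_ah(z,a)\,\phi(z)\,dz\,da.$$
For $\theta=0$ the inner integral vanishes, because $a'\mapsto\int_a^\infty h(z,a')\phi(z)\,dz$ is maximal at $a'=a$.

For $\alpha>0$ the formula becomes
$$S_\pi(\theta)-S_0=2\int_{\mathbb R}\langle G_{a+\theta}-G_a,\ G_a-f_a\rangle\,\lambda(a)\bar\Phi(a+\theta)\,da.$$
The inner product is bounded. By (2), it tends to $-\|G_{-\infty}\|^2=-S_0$ as $a\to-\infty$ and $a+\theta\to\infty$. Fix $L>0$ such that it is below $-S_0/2$ whenever $L-\theta<a<-L$.

The weight $\lambda(a)\bar\Phi(a+\theta)$ has total mass at least $\int\phi(a)\bar\Phi(a+\theta)\,da=\bar\Phi(\theta/\sqrt2)$. For $\theta>L$, its mass on $\{a\le L-\theta\}$ is at most $2\bar\Phi(\theta-L)$. The same bound holds on $\{a\ge-L\}$, because $\bar\Phi(a+\theta)/\bar\Phi(a)$ decreases in $a$. Since $\bar\Phi(\theta-L)=o(\bar\Phi(\theta/\sqrt2))$, the integral is negative for large $\theta$. □

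**Theorem 2 (Nonexistence).** *Let $0<\alpha\le1$ and $d\ge1$, and let $C\ne\mathbb R^d$ be closed and convex with non-empty interior. With the Bayes rule of Proposition 1, no prior on $C$ is eventually improving for $D_{S_\alpha}$.*

*Proof.* Take a boundary point nearest to some interior point. A ball inside $C$ touches the boundary there, so the tangent cone is a half-space. By Proposition 3, it suffices to show that the uniform prior on a half-space is not improving.

For that prior, $F$ is a product over the coordinates. In each unrestricted coordinate, $E\langle f_\theta,F\rangle$ and $\|F\|^2$ both equal the one-dimensional $S_0$. So $S_\pi/S_0$ is the same as on the half-line, and Lemma 5 applies. □

**Example 2 (Positive means).** The excess risk in Lemma 5 occurs in the tail and may be small. In higher dimensions the failure can be much stronger. Let $\alpha>0$. For the half-line, write $\kappa_0=S_0$ and $\kappa_1=E_0\|F(X)\|^2$. Then $\kappa_1>\kappa_0$ by (10), and $E_0\langle f_0,F\rangle=(\kappa_0+\kappa_1)/2$ by Lemma 5. For the uniform prior on $[0,\infty)^d$ with $d\ge2$, strict convexity gives
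$$S_\pi(0)=2\Big(\frac{\kappa_0+\kappa_1}2\Big)^d-\kappa_1^d<\kappa_0^d$$
for all variances. For large $d$ this quantity is negative. At the origin, the Bayes rule is then worse than reporting the zero function.

### 3.4. The Hellinger case $\alpha=0$

Say that $C$ has an *acute edge* if one of its tangent cones is a wedge of angle less than $\pi/2$.

**Theorem 3 (Hellinger distance).** *Let $\alpha=0$.*

*(a) If $C$ is a product of non-degenerate closed intervals, bounded or not, then the uniform prior is improving.*

*(b) If $C$ has an acute edge, then no prior is eventually improving.*

*Proof.* Take $v=1$. For product priors, $S_\pi/S_0$ is a product over the factors.

*Part (a).* It suffices to treat $C=[l,r]$; unbounded intervals follow by bounded convergence. Put $P(x)=\int_l^r\phi(x-t)f_t\,dt$ and $g=P/\|P\|$, and define
$$\Gamma_x(t,t')=\langle f_t,f_{t'}\rangle-\langle f_t,g\rangle\langle f_{t'},g\rangle,\qquad\mathcal H(t,t')=\int\frac{\phi(x-t)\phi(x-t')}{\|P(x)\|}\,\Gamma_x(t,t')\,dx.$$
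Since $\phi(x-t')/\|P(x)\|\le Ke^{K|x|}$, we may differentiate (3) in the endpoints. This gives $\partial_rS_\pi=\mathcal H(\theta,r)$ and $\partial_lS_\pi=-\mathcal H(\theta,l)$. By translation invariance,
$$\partial_\theta S_\pi=\mathcal H(\theta,l)-\mathcal H(\theta,r).$$

By (2), $\langle f_t,g\rangle/\langle f_t,f_l\rangle$ increases in $t$. So $\Gamma_x(\cdot,l)$ changes sign at most once, from positive to negative. Also $\int_l^r\phi(x-t)\Gamma_x(t,l)\,dt=0$. It follows that
$$\Gamma_x(r,l)\le0,\qquad\int_l^\theta\phi(x-t)\Gamma_x(t,l)\,dt\ge0\quad(l\le\theta\le r).$$
Symmetrically, $\int_l^\theta\phi(x-t)\Gamma_x(t,r)\,dt\le0$. Integrating $\partial_\theta S_\pi$ now gives $S_\pi(\theta)\ge S_\pi(l)$.

Moreover $\mathcal H(l,r)\le0$, so $S_\pi(l)$ is nonincreasing in $r$. By Lemma 5 its limit as $r\to\infty$ is $S_0$. Hence $S_\pi\ge S_0$ on $[l,r]$.

*Part (b).* By Proposition 3, it suffices to consider the uniform prior on a planar sector $W$ of angle $\omega<\pi/2$, with apex $0$. Put $M(x)=\int_W\phi(t-x)\,dt$. As $s\to\infty$,
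$$M(x)\langle f_0,F(x)\rangle=\int_We^{-s|t|^2}\phi(t-x)\,dt\sim\frac\omega{2s}\phi(x),$$
$$M(x)^2\|F(x)\|^2\sim\frac\pi s\int_W\phi(t-x)^2dt=\frac{M(\sqrt2x)}{4s}.$$
For $s\ge1$, the first quantity is at most $Ks^{-1}e^{-|x|^2/3}$ and the second is at least $cs^{-1}e^{-(|x|+1)^2}$. Dominated convergence therefore applies in (3). Since $S_0\sim1/(2\sqrt s)$,
$$\lim_{s\to\infty}\frac{S_\pi(0)}{S_0}=\frac\omega{2\pi}\,E\big[M(Z)^{-1/2}\big].\tag{11}$$
By Lemma 6 in the Appendix, this limit is less than one. □

**Example 3 (Ordered means and simplices).** For $d\ge3$, the cone $\{\theta_1\le\dots\le\theta_d\}$ has an edge of angle $\pi/3$. Every simplex of dimension $d\ge2$ also has an acute edge, because its inward normals are positively dependent and so two of them have a negative inner product. On these sets no prior is eventually improving, for any $\alpha\in[0,1]$.

## 4. Conclusion and perspectives

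On a polyhedron, Hartigan's property determines the prior until the recession cone reaches Stein's critical dimension three. Under S-Hellinger distances with $\alpha>0$, a prior that improves at all small variances on a proper convex set would have to change with the variances. The same holds for $\alpha=0$ when there is an acute edge.

Three questions are not settled here. The first is the Hellinger case for sets that have no acute edge and are not products of intervals. The second is whether Theorems 2 and 3(b) remain true when improvement is required for only one ratio $\sigma_x^2/\sigma_y^2$. The third is the analogue of Theorem 1 for curved boundaries.

## 5. Appendix

### 5.1. Auxiliary lemma

**Lemma 6.** *For a planar sector of angle $\omega<\pi/2$, the quantity $J=E[M(Z)^{-1/2}]$ satisfies $\omega J<2\pi$.*

*Proof.* Write the sector as $\{|t_2|\le\tau t_1\}$, with $\tau=\tan(\omega/2)$. Then $M=\tau\phi\,e^\psi$, where
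$$e^{\psi(x)}=\int_{|t_2|\le t_1}\exp\Big(x_1t_1+\tau x_2t_2-\frac{t_1^2+\tau^2t_2^2}2\Big)dt.$$
With primes denoting derivatives in $x_2$, we have $\tau\partial_\tau\psi=x_2\psi'-\psi''-\psi'^2$.

Let $E^*$ refer to the probability density proportional to $e^{-|x|^2/4-\psi/2}$. Put $\xi=E^*[x_2\psi']$ and $\eta=E^*\psi'^2$. Since $\psi$ is even and convex in $x_2$, we have $\xi\ge0$. Also $\psi\ge-K(1+|x|)$, and its derivatives grow polynomially. Integration by parts gives
$$E^*\psi''=\frac{\xi+\eta}2,\qquad E^*x_2^2=2-\xi.$$
By the Cauchy–Schwarz inequality, $\xi^2\le2\eta$. Since $\sqrt\tau J=\int\sqrt\phi\,e^{-\psi/2}$,
$$\tau\partial_\tau\log(\sqrt\tau J)=\frac{3\eta-\xi}4\ge\frac{3\xi^2-2\xi}8\ge-\frac1{24}.$$
For $\omega\le\pi/2$ it follows that
$$\tau\partial_\tau\log(\omega J)\ge\frac{\sin\omega}\omega-\frac{13}{24}\ge\frac2\pi-\frac{13}{24}>0.$$
At $\omega=\pi/2$, $M(Z)$ is a product of two independent uniform variables, so $J=4$ and $\omega J=2\pi$. □

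### 5.2. Proof of Lemma 2

The upper bounds say that $\sup_k\int e^{-\varepsilon|t|^2}\pi_k(dt)<\infty$ for every $\varepsilon>0$. So a subsequence converges vaguely, and along it the finite measures $\phi_v(x-t)\pi_k(dt)$ converge weakly for each $x$ and $v$. The limit is non-zero by the lower bound, and is thus a prior on $T$.

Some fixed ball has $\pi_k$-mass bounded below for large $k$. Hence $|\log m_v^k(x)|\le K(1+|x|^2)$ uniformly in such $k$, and $\Psi_v^k\to\Psi_v^\infty$ by dominated convergence. The posteriors converge weakly, so (2) and bounded convergence give $S_{\pi_k}\to S_{\pi_\infty}$ pointwise.

By scaling, $\pi_k$ satisfies the risk inequality on $C_k$ for variances up to $v_0/\rho_k^2$. So the inequality $S_\pi\ge S_0$, or the monotonicity in Lemma 1, passes to the limit for all variances at interior points of $T$. It extends to $T$ by continuity. □

### 5.3. Proof of the existence part of Theorem 1

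Write $C=\bigcap_j\{\theta:n_j\cdot\theta\ge h_j\}$, with facets $\Sigma_j$ and inward unit normals $n_j$, and put $\partial_j=n_j\cdot\nabla$. Let $L$ be the span of the recession cone, with $\dim L\ge3$. Decompose $\theta=\theta'+\theta''\in L\oplus L^\perp$. The component $\theta''$ is bounded on $C$.

*The prior.* Let $e$ lie in the relative interior of the recession cone. For each $j$, either $n_j\perp L$ or $n_j\cdot e>0$. Start with the origin in the interior of $C$ and move it far in the direction $-e$. Then $h_j<0$ in the first case, and $n_j\cdot\theta'\ge1$ on $C$ in the second.

Let $\pi$ have density $e^V$ on $C$, where
$$V=\varepsilon\Big(-\log\varrho+\eta\frac{|\theta''|^2}{\varrho^2}\Big),\qquad\varrho^2=1+|\theta'|^2.$$
We have $\Delta\log\varrho\ge(\dim L-2)\varrho^{-2}$. On $C$, the first two derivatives of $|\theta''|^2/\varrho^2$ are $O(\varrho^{-2})$. If $n_j\perp L$, then $\partial_jV=2\varepsilon\eta h_j\varrho^{-2}$ on $\Sigma_j$. Fixing first $\eta>0$ and then $\varepsilon>0$ small, we obtain a Lipschitz function $V$ on $C$ with
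$$\Delta V+|\nabla V|^2\le-c\varrho^{-2},\qquad|\nabla^2V|\le K\varrho^{-2},\qquad\partial_jV\le-c\varrho^{-2}\ \text{ on }\Sigma_j.$$

*The risk.* Let $p_x(t)=\phi_v(x-t)e^{V(t)}/m_v(x)$. Write $[\varphi]=\int_C\varphi\,p_x$, $[\varphi]_j=\int_{\Sigma_j}\varphi\,p_x$ (surface measure), and $\lambda_j=[1]_j$. The divergence theorem gives
$$\nabla\ell_v=[\nabla V]+\sum_j\lambda_jn_j,\qquad\frac{\operatorname{div}(m_v[\nabla V])}{m_v}=[\Delta V+|\nabla V|^2]+\sum_j[\partial_jV]_j.$$
Also $\partial_j(m_v\lambda_j)=m_v\lambda_j(h_j-n_j\cdot x)/v$. In (5), write $2\Delta\ell_v+|\nabla\ell_v|^2=\Delta m_v/m_v+\Delta\ell_v$, and apply Stein's identity to the part $\sum_j\lambda_jn_j$ of $\nabla\ell_v$. This gives
$$\begin{aligned}\frac{E_\theta|\delta_v-\theta|^2-dv}{v^2}={}&E_\theta\Big(2[\Delta V+|\nabla V|^2]-|[\nabla V]|^2\Big)\\&+\sum_jE_\theta\Big(2[\partial_jV]_j-\lambda_j[\partial_jV]\Big)-\sum_j\frac{n_j\cdot\theta-h_j}v\,E_\theta\lambda_j.\end{aligned}\tag{12}$$
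The last sum is nonnegative on $C$. For $V=0$, this is Hartigan's theorem.

*Localization.* Let $v=\sigma^2\le1$ and $x=\theta+\sigma z$ with $\theta\in C$. Let $\hat x$ be the projection of $x$ on $C$, so that $|x-\hat x|$ and $|\hat x-\theta|$ are at most $\sigma|z|$. Since $C$ is a union of translates of one full-dimensional bounded polyhedron, $C\cap B(\hat x,\rho)$ has volume at least $c\rho^d$ for $\rho\le1$.

Bound $m_v(x)$ from below using $\rho=\sigma/(1+|z|)$, and use $|x-t|^2\ge|x-\hat x|^2+|t-\hat x|^2$ for $t\in C$. We get
$$p_x(t)\le K\sigma^{-d}(1+|z|)^de^{-|t-\hat x|^2/(4v)}.$$
In particular $\lambda_j\le K(1+|z|)^d/\sigma$. Fix $\kappa>0$. If $|t-\theta|>\kappa$, then $|z|>\kappa/(2\sigma)$ or $|t-\hat x|>\kappa/2$. So the expected mass of such $t$, under $[\cdot]$ or $[\cdot]_j$, tends to zero with $\sigma$, uniformly in $\theta\in C$. This remains true with polynomial weights in $|t-\theta|$, $|z|$ and $1/\sigma$.

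*Conclusion.* Note that $\varrho(\theta)\le\varrho(t)(1+|t-\theta|)$, and likewise with $t$ and $\theta$ exchanged. For small $\sigma$, the first expectation in (12) is therefore at most $-c\varrho(\theta)^{-2}$.

The $j$th term of the next sum is the expected integral of $2\partial_jV(t)-\partial_jV(\tilde t)$ against $p_x(t)p_x(\tilde t)$ over $\Sigma_j\times C$. For a small fixed $\kappa$, this integrand is negative when $t$ and $\tilde t$ are within $\kappa$ of $\theta$. Everywhere it is at most
$$\partial_jV(t)-\partial_jV(\tilde t)\le K\varrho(\theta)^{-2}(1+|t-\theta|+|\tilde t-\theta|)^3.$$
That sum is thus at most $o(1)\varrho(\theta)^{-2}$, uniformly in $\theta$. Hence (12) is negative throughout $C$ for all small $v$, and the non-uniform prior $e^V$ is eventually improving. □
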